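\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\vt}{\vartheta}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries A short proof of the rate of convergence of an
over-parametrized Transformer classifier}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent
\textbf{Abstract}\\
Kohler and Krzy\.zak (2023) state two rates of convergence for a classifier
which combines randomly initialized Transformer encoders and is trained by
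projected gradient descent. A short analysis of the same classifier is given,
with smaller logarithmic factors. The second rate is obtained under the
original assumptions. So is the first, unless the order of some function in
the model exceeds twice its smoothness. In that case the original proof has a
gap, and the first rate is obtained here only for a larger number of networks,
which the original argument requires as well.

\section{Introduction}

\subsection{Scope of this article}
The main theorem of Kohler and Krzy\.zak (2023) treats approximation,
generalization and optimization of a Transformer classifier together. Much of
its long proof deals with one difficulty. An attention head selects the token
with the largest score, so the network is a discontinuous function of its
weights, and these weights are random at the start and change during training.
We show that there is no need to control which token is selected.

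\subsection{Pattern recognition}
Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically
distributed in $[-A,A]^{d\cdot l}\times\{-1,1\}$, where $A\ge1$ and $X$
consists of $l$ tokens from $\R^d$. Write $m(x)=\PROB\{Y=1|X=x\}$. The quality
of a $\{-1,1\}$-valued classifier $\eta_n$, built from the $n$ observations, is
measured by
\[
\mathcal{E}(\eta_n)=\PROB\{\eta_n(X)\ne Y\}
-\min_{\eta:\R^{d\cdot l}\to\{-1,1\}}\PROB\{\eta(X)\ne Y\}.
\]
The assumption on $m$ goes back to Schmidt-Hieber (2020) and Kohler and Langer
(2021).

\begin{definition}
Let $p=q+s$ with $q\in\N_0$ and $s\in(0,1]$. We call $g:\R^K\to\R$
$(p,C)$-smooth if its partial derivatives of order $q$ exist and are H\"older
continuous with exponent $s$ and constant $C$.
\end{definition}

\begin{definition}
Let $\cP\subseteq(0,\infty)\times\N$. The hierarchical composition models with
constraint $\cP$ are defined recursively. Those of level $0$ are the coordinate
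functions on $\R^{d\cdot l}$. Those of level $\kappa+1$ are the functions
$g(f_1,\dots,f_K)$, where $(p,K)\in\cP$, $g:\R^K\to\R$ is $(p,C)$-smooth for
some $C>0$, and $f_1,\dots,f_K$ have level $\kappa$.
\end{definition}

\subsection{Learning of a transformer encoder}
With the logistic loss $\varphi(z)=\log(1+e^{-z})$, which is convex and
$1$-Lipschitz, put
\[
R(f)=\EXP\{\varphi(Yf(X))\},\qquad
R_n(f)=\frac1n\sum_{i=1}^n\varphi(Y_if(X_i)).
\]
The expectation in $R(f)$ refers to $(X,Y)$ only. Projected gradient descent is
applied to $R_n(f)$, where $f$ is a weighted sum of $K_n$ randomly initialized
networks with $h$ attention heads per layer. The sign of the result is the
classifier $\eta_n$.

\subsection{Main results}
Put
\[
\gamma=\min_{(p,K)\in\cP}\frac pK,\qquad
\rho_n=\max_{(p,K)\in\cP}n^{-\min\left\{\frac{p}{2p+K},\frac13\right\}}.
\]
Theorem 1 of Kohler and Krzy\.zak (2023) asserts a)
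$\mathcal{E}(\eta_n)\le c(\log n)^3\sqrt{\rho_n}$ and, if $m(X)$ is
concentrated near $0$ and $1$, b) $\mathcal{E}(\eta_n)\le c(\log n)^6\rho_n$.
Under their assumptions we prove b) with the factor $(\log n)^2$. We prove a)
with the factor $\log n$ whenever $K_n\ge n^h$. This inequality follows from
their assumptions if $K\le2p$ for all $(p,K)\in\cP$. Otherwise it does not, but
their proof tacitly needs it. For $K_n<n^h$ our bound in a) has an additional
term, so in this range we do not recover the printed claim; see
Remark~\ref{re2}.

Three observations shorten the proof.
\begin{enumerate}
\item If all tokens have the value $1$, an attention head returns its maximal
score. This is stable under perturbations even if the maximizer changes. Such
heads suffice to read the input and to multiply, so we need no gaps between
scores and no constants adapted to each layer.
\item The inner weights of all networks together move by at most a constant
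$c_6$. Hence at most $c_6^2/\epsilon^2$ networks move by more than $\epsilon$,
and these can be ignored. This replaces a Lipschitz bound on balls of radius
$c_6$.
\item Counting rounded outputs bounds the Rademacher complexity directly,
without VC dimension or packing numbers.
\end{enumerate}

\subsection{Discussion of related results}
The architecture is a variant of that of Vaswani et al.\ (2017). From Kohler
and Krzy\.zak (2023) we keep the overall plan: compare with uniform weights on
the well initialized networks, bound the Rademacher complexity of a convex
hull, and interpolate the logit in the last layer. None of their results is
used. Kohler, Krzy\.zak and S\"anger (2024) carry this plan over to stochastic
gradient descent and convolutional networks, under a stronger Lipschitz
condition. The inequality we use for projected gradient steps is that of
Zinkevich (2003).

Gurevych, Kohler and \c{S}ahin (2022) studied least squares estimates based on
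these encoders. They computed products by attention, and they adapted the
layerwise counting of sign patterns in Bartlett et al.\ (2019) to Transformers.
Both ideas appear below. For other kinds of attention, arithmetic operations
and circuits were implemented by Havrilla and Liao (2024), Shen et al.\ (2025)
and Ehrmuth and Strieker (2026). Gu, Yang and Zhou (2026) relate attention to
maxout networks.

We approximate smooth functions by local Taylor polynomials as in Yarotsky
(2017). Bounding the Kullback--Leibler divergence by the $\chi^2$-divergence
for probabilities kept away from zero is a known device, cf.\ Bos and
Schmidt-Hieber (2022). The passage from logistic risk to misclassification is
as in Zhang (2004).

\subsection{Notation}
We write $\sigma(z)=\max\{z,0\}$, applied componentwise to vectors, and
$T_\beta z=\max\{-\beta,\min\{\beta,z\}\}$. The Euclidean norm is $\|\cdot\|$,
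and $\|f\|_\infty$ is the supremum of $|f|$ on $[-A,A]^{d\cdot l}$. By
$\xi_1,\xi_2,\dots$ we denote independent uniform signs, independent of
everything else. The letter $c$ stands for positive constants which may change
from one occurrence to the next. They may depend on the fixed parameters of the
model and of the estimate, but not on $n$ or $K_n$. The constants
$c_3,\dots,c_8$ are numbered as in Kohler and Krzy\.zak (2023).

\subsection{Outline}
Section \ref{se2} recalls the estimate and Section \ref{se3} states the result.
Section \ref{se4} deals with gradient descent. Section \ref{se5} derives the
result from this and from three lemmas, which are proved in the supplement.

\section{Definition of the estimate}
\label{se2}

\subsection{Topology of the Transformer networks}
Let $D=h\cdot I$, and split vectors in $\R^D$ into $h$ consecutive blocks of
length $I$. Token $i$ of the input $x=(x_1,\dots,x_l)$ is encoded as
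\[
z_{0,i}=(x_i,1,e_i,0,\dots,0)\in\R^D,
\]
where $e_i$ is the $i$-th unit vector of $\R^l$. In layer $r\in\{1,\dots,N\}$,
head $s\in\{1,\dots,h\}$ has matrices
$W_{query,r,s},W_{key,r,s}\in\R^{d_{key}\times D}$ and
$W_{value,r,s}\in\R^{I\times D}$. For token $i$ it computes the scores
\[
\alpha_{i,j}=\langle W_{query,r,s}\,z_{r-1,i},\,W_{key,r,s}\,z_{r-1,j}\rangle
\qquad(j=1,\dots,l),
\]
picks a maximizing index $\hat\jmath$ (ties are broken by a fixed rule), and
adds
\begin{equation}
\label{att}
\Big(\max_j\alpha_{i,j}\Big)\cdot W_{value,r,s}\,z_{r-1,\hat\jmath}
\end{equation}
to block $s$ of $z_{r-1,i}$. The $h$ heads together produce $y_{r,i}\in\R^D$.
A feedforward layer with $d_{ff}$ neurons then gives
\[
z_{r,i}=y_{r,i}+W_{r,2}\,\sigma(W_{r,1}y_{r,i}+b_{r,1})+b_{r,2}.
\]
Finally, with $\vt$ denoting the vector of all weights, the output layer
computes
\[
f_\vt(x)=T_{\beta_n}\Bigg(\sum_{j=1}^{J_n}
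v_j\,\sigma\Big(v_j'\,z_{N,1}^{(d+l+2)}+v_j''\Big)\Bigg).
\]

\subsection{Initialization of the weights}
The vectors $\vt_1^{(0)},\dots,\vt_{K_n}^{(0)}$ are generated independently of
each other and of the data. All entries are first drawn independently and
uniformly from $[-c_4n^{c_5},c_4n^{c_5}]$. Then they are pruned. Each row of an
attention matrix, each row of $W_{r,1}$ and each column of $W_{r,2}$
independently keeps $\tau$ uniformly chosen positions and is set to zero
elsewhere. (Drawing with or without replacement makes no difference below.) In
addition, the following entries are always removed: the query and key matrices
of head $1$, the first $d+l+1$ columns of $W_{r,2}$, and the entries beyond
column $d+l+1$ in the last two rows of every query and key matrix. The number
of surviving weights of one network is at most
\[
L_n=N\big(\tau h(2d_{key}+I)+(2\tau+1)d_{ff}+D\big)+3J_n.
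\]

\subsection{Learning of the weights of the transformer network}
Let $\W=\{w\in[0,\infty)^{K_n}:\sum_kw_k\le1\}$, $t_n=nK_n$ and
$\lambda_n=1/t_n$. The outer weights start at $w^{(0)}=0$ and are updated for
$t=0,\dots,t_n-1$ by
\begin{equation}
\label{outer}
w^{(t+1)}=\mathrm{Proj}_\W\big(w^{(t)}-\lambda_n\nabla F_t(w^{(t)})\big),
\qquad
F_t(w)=R_n\Bigg(\sum_{k=1}^{K_n}w_kf_{\vt_k^{(t)}}\Bigg).
\end{equation}
At the same time the inner weights $(\vt_k^{(t)})_k$ make a gradient step with
the same stepsize. It is followed by the Euclidean projection which keeps the
removed weights at zero and enforces
\begin{equation}
\label{inner}
\sum_{k=1}^{K_n}\|\vt_k^{(t)}-\vt_k^{(0)}\|^2\le c_6^2\qquad(t=0,\dots,t_n).
\end{equation}
Only these two properties of the inner weights will be used. In particular, the
convention for derivatives at exceptional points plays no role.

\subsection{Definition of the estimate}
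Let $\hat t\in\{0,\dots,t_n\}$ minimize $F_t(w^{(t)})$, and put
\begin{equation}
\label{est}
f_n=\sum_{k=1}^{K_n}w_k^{(\hat t)}f_{\vt_k^{(\hat t)}}.
\end{equation}
The classifier $\eta_n$ is the sign of $f_n$. To make it $\{-1,1\}$-valued we
let $\eta_n(x)=1$ if $f_n(x)=0$.

\section{Main result}
\label{se3}

\begin{theorem}
\label{th1}
Let $\cP\subseteq[1,\infty)\times\N$ be finite, and let $m$ be a hierarchical
composition model with constraint $\cP$. Suppose that each function $g$ in this
model, of smoothness $p=q+s$, is Lipschitz continuous, and that its partial
derivatives of orders $0,\dots,q$ are bounded in absolute value by $c_7$. Let
\begin{equation}
\label{Kn}
K_n\cdot e^{-(\log n)^3\sqrt n}\to\infty\qquad(n\to\infty).
\end{equation}
Fix $c_3,c_4,c_5\ge1$, $c_6,c_8>0$, $d_{key}\ge4$,
$\tau\in\{l+1,\dots,l+d+1\}$ and a sufficiently large $N$. Define $\eta_n$ as
in Section \ref{se2} with $\beta_n=c_3\log n$ and
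\[
h=\Big\lceil\max_{(p,K)\in\cP}n^{\frac{K}{2p+K}}\Big\rceil,\quad
d_{ff}=2h+2,\quad I=\lceil\log n\rceil,\quad J_n=\lceil c_8n^{1/3}\rceil.
\]
Then the following holds for all sufficiently large $n$.

\noindent
\textbf{a)} We have
\begin{equation}
\label{boundA}
\mathcal{E}(\eta_n)\le c\cdot\log n\cdot\sqrt{\rho_n}
+c\cdot\Big(\frac{\log n}{\log K_n}\Big)^{\gamma/2}.
\end{equation}
In particular, if $K\le2p$ for all $(p,K)\in\cP$, or more generally if
$K_n\ge n^h$, then
\[
\mathcal{E}(\eta_n)\le c\cdot\log n\cdot
\max_{(p,K)\in\cP}n^{-\min\left\{\frac{p}{2(2p+K)},\frac16\right\}}.
\]

\noindent
\textbf{b)} If
\begin{equation}
\label{margin}
\PROB\left\{\max\left\{\frac{m(X)}{1-m(X)},\frac{1-m(X)}{m(X)}\right\}
>n^{1/3}\right\}\ge1-n^{-1/3},
\end{equation}
then, with no further condition on $\cP$ or $K_n$,
\[
\mathcal{E}(\eta_n)\le\PROB\{\eta_n(X)\ne Y\}\le c\cdot(\log n)^2\cdot
\max_{(p,K)\in\cP}n^{-\min\left\{\frac{p}{2p+K},\frac13\right\}}.
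\]
\end{theorem}

\begin{remark}
The original theorem needs $c_6$ small and $c_4,c_5$ large. Here any $c_6>0$
and $c_4,c_5\ge1$ will do.
\end{remark}

\begin{remark}
\label{re2}
Kohler and Krzy\.zak (2023) state a) without the last term of (\ref{boundA}),
under (\ref{Kn}) alone. The third step of their proof assumes that only
$c\sqrt n$ weights have to be guessed. However, their good starting values
prescribe more than $h$ nonzero weights to polynomial accuracy. They therefore
have probability at most $n^{-h}$, and the argument requires $K_n\ge n^h$. If
$K>2p$ for some $(p,K)\in\cP$, then $h/\sqrt n$ grows like a power of $n$, and
(\ref{Kn}) does not give this.

A better count cannot close the gap. Their proof goes through the bound
$c(\log n)^6\rho_n$ on the excess logistic risk, and by their Remark 3 it
applies equally to frozen inner weights. Subsection \ref{lower} shows that for
frozen inner weights and $K>2p$ this bound does not hold uniformly over the
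model under (\ref{Kn}). We neither prove nor disprove their bound on
$\mathcal{E}(\eta_n)$ in a) for $K_n<n^h$; a special case is settled in
Remark~\ref{re3}.
\end{remark}

\section{A general result}
\label{se4}

In this section $\Theta$ is any subset of a Euclidean space, and the $f_\vt$
$(\vt\in\Theta)$ are any functions bounded in absolute value by $\beta_n\ge1$,
subject to the usual measurability conventions. The $\vt_k^{(0)}\in\Theta$ are
independent, identically distributed and independent of the data. The
$\vt_k^{(t)}\in\Theta$ may depend on the sample and the initialization in any
way compatible with (\ref{inner}). Define $f_n$ by (\ref{outer}) and
(\ref{est}), and put
\[
\mathcal{R}_n=\EXP\sup_{\vt\in\Theta}
\Bigg|\frac1n\sum_{i=1}^n\xi_if_\vt(X_i)\Bigg|.
\]

\begin{theorem}
\label{th2}
Fix a function $f$ with $\|f\|_\infty\le\beta_n$, and let $0<\epsilon\le1$.
Call $\vt'\in\Theta$ good if $\|f_\vt-f\|_\infty\le1/n$ for all $\vt\in\Theta$
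with $\|\vt-\vt'\|\le\epsilon$. If $\pi=\PROB\{\vt_1^{(0)}\mbox{ is good}\}$
satisfies $K_n\pi\ge n/\epsilon^2$, then
\[
\EXP R(f_n)\le R(f)+2\mathcal{R}_n+c\,\beta_n^2/n,
\]
where $c$ depends only on $c_6$.
\end{theorem}

\noindent
\textbf{Proof.}
In the \emph{first step} we construct outer weights which work at all times.
Let $G$ be the set of all $k$ for which $\vt_k^{(0)}$ is good. Its size is
binomially distributed, so by Chebyshev's inequality
$|G|\ge K_n\pi/2\ge n/(2\epsilon^2)$ with probability at least $1-4/n$. On this
event let $u\in\W$ be the uniform distribution on $G$. Then $\|u\|^2\le2/n$.
By (\ref{inner}), for each $t$ at most $c_6^2/\epsilon^2$ indices $k$ satisfy
$\|\vt_k^{(t)}-\vt_k^{(0)}\|>\epsilon$. Hence
\[
F_t(u)-R_n(f)\le\Big\|\sum_ku_kf_{\vt_k^{(t)}}-f\Big\|_\infty
\le\frac1n+\frac{2\beta_nc_6^2}{\epsilon^2|G|}\le\frac{1+4c_6^2\beta_n}{n}.
\]

In the \emph{second step} we bound the empirical risk. Each $F_t$ is convex and
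satisfies $\|\nabla F_t\|^2\le K_n\beta_n^2$. Projection onto $\W$ does not
increase the distance to $u$, so
\[
\|w^{(t+1)}-u\|^2\le\|w^{(t)}-u\|^2
-2\lambda_n\big(F_t(w^{(t)})-F_t(u)\big)+\lambda_n^2K_n\beta_n^2.
\]
Summing over $t$ and using $\lambda_nt_n=1$ and $\lambda_nK_n=1/n$, we get on
the above event
\[
R_n(f_n)\le\frac1{t_n}\sum_{t=0}^{t_n-1}F_t(w^{(t)})
\le\max_tF_t(u)+\frac{\|u\|^2}{2}+\frac{\beta_n^2}{2n}
\le R_n(f)+\frac{c\beta_n^2}{n}.
\]
Outside this event we still have $R_n(f_n)\le F_0(0)=\log2$. Thus
$\EXP R_n(f_n)\le R(f)+c\beta_n^2/n$.

In the \emph{third step} we pass to the risk. The estimate lies in the convex
hull $\F$ of $\{0\}\cup\{f_\vt:\vt\in\Theta\}$. Symmetrization and the
contraction inequality for the $1$-Lipschitz maps $z\mapsto\varphi(Y_iz)$
(Lemmas 26.2 and 26.9 in Shalev-Shwartz and Ben-David (2014)) give
\[
\EXP\sup_{g\in\F}\big(R(g)-R_n(g)\big)
\le2\,\EXP\sup_{g\in\F}\frac1n\sum_{i=1}^n\xi_i\varphi(Y_ig(X_i))
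\le2\,\EXP\sup_{g\in\F}\frac1n\sum_{i=1}^n\xi_ig(X_i).
\]
The last sum is linear in $g$, so the right-hand side is at most
$2\mathcal{R}_n$. \hfill$\Box$

\section{Proof of Theorem \ref{th1}}
\label{se5}

From now on the parameters are those of Theorem \ref{th1}, $n$ is sufficiently
large, and $\Theta$ is the set of all weight vectors with at most $L_n$ nonzero
entries. Since $h=\lceil n^{1/(2\gamma+1)}\rceil$, we have $h\to\infty$,
$D=o(n)$ and
\begin{equation}
\label{sizes}
h^{-\gamma}\le\rho_n,\qquad
L_n\le c\,(h\log n+n^{1/3})\le c\,n\rho_n^2\log n.
\end{equation}
We compare the estimate with functions of the following kind.

\begin{definition}
A circuit is a finite sequence of gates. A gate is either a product $u\cdot u'$
or a sum $\sum_{i=1}^ka_i\sigma(b_iu_i+b_i')$, where $u,u',u_i$ are inputs or
earlier gates and $a_i,b_i,b_i'$ are real coefficients. The last gate is a sum
and gives the output. The size is the number of products plus the total number
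of summands. Inputs have depth $0$, and the depth of a gate exceeds the largest
depth of its arguments by one.

Let $\G(S)$ be the set of all functions $T_{\beta_n}(\psi\circ\tilde m)$, where
$\tilde m$ is a circuit in the components of $x$ of size at most $S$ whose
gates have depth less than $N$, where
$\psi(z)=\sum_{j=1}^{J_n}v_j\sigma(v_j'z+v_j'')$, and where all coefficients of
$\tilde m$ and $\psi$ lie in $[-n,n]$.
\end{definition}

In the \emph{first step} we apply Theorem \ref{th2}. With the constants
$c_1,c_2$ of Lemma \ref{le3} put
\[
\epsilon=n^{-c_1},\qquad
S_n=\min\Big\{\frac h2,\frac{\log K_n}{2c_2\log n}\Big\}.
\]
For $f\in\G(S_n)$ that lemma gives $\pi\ge n^{-c_2(S_n+J_n)}$. By (\ref{Kn}),
\[
K_n\pi\ge\sqrt{K_n}\cdot n^{-c_2J_n}\ge n/\epsilon^2.
\]
Lemma \ref{le1} gives $\mathcal{R}_n\le c(\log n)^2\rho_n$. Therefore
\begin{equation}
\label{oracle}
\EXP R(f_n)\le R(f)+c(\log n)^2\rho_n\qquad\mbox{for all }f\in\G(S_n).
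\end{equation}
As $S_n\to\infty$, Lemma \ref{le2} provides, for $N\ge N_0$, a circuit
$\tilde m$ which is admissible in $\G(S_n)$ and satisfies
$\|\tilde m-m\|_\infty\le\delta_n:=cS_n^{-\gamma}\to0$. It remains to choose
$\psi$.

In the \emph{second step} we prove a). Write $\mu_f=1/(1+e^{-f})$,
$H(a)=-a\log a-(1-a)\log(1-a)$ and $R^*=\EXP H(m(X))$. Then
\[
R(f)-R^*=\EXP\,\KL(m(X),\mu_f(X)),\qquad
\KL(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}.
\]
Pinsker's inequality and $\log t\le t-1$ yield
\begin{equation}
\label{kl}
2(a-b)^2\le\KL(a,b)\le\frac{(a-b)^2}{b(1-b)}.
\end{equation}

Let $J=\min\{J_n,\lfloor1/\delta_n\rfloor\}$. Let $\psi$ be the continuous
function which equals $\log(z/(1-z))$ at $z=1/J,\dots,(J-1)/J$, is linear
between these points, and is constant on the two remaining half-lines. Its
slopes lie in $[0,2J]$, and $|\psi|\le\log J\le\beta_n$. Denoting its changes
of slope by $a_j$, we have
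\[
\psi(z)=\psi(0)\,\sigma(1)+\sum_{j=1}^{J-1}a_j\,\sigma(z-j/J),
\]
so $f=\psi\circ\tilde m\in\G(S_n)$. Let $\Pi$ be the projection onto
$[1/J,1-1/J]$. By monotonicity, $\mu_f(x)$ and $\Pi\tilde m(x)$ lie between the
same two consecutive interpolation points. Hence $\mu_f(1-\mu_f)\ge1/(2J)$ and,
at $X$,
\[
|\mu_f-m|\le|\mu_f-\Pi\tilde m|+|\Pi\tilde m-\Pi m|+|\Pi m-m|\le3/J.
\]
So $R(f)-R^*\le18/J$ by (\ref{kl}). Moreover, (\ref{sizes}) shows
\begin{equation}
\label{J}
\frac1J\le c\rho_n+c\Big(\frac{\log n}{\log K_n}\Big)^\gamma.
\end{equation}
Since $\eta_n$ is the plug-in rule of $\mu_{f_n}$, Theorem 2.2 in Devroye,
Gy\"orfi and Lugosi (1996) gives the first inequality in
\[
\mathcal{E}(\eta_n)\le2\,\EXP|\mu_{f_n}(X)-m(X)|
\le\sqrt{2\,(\EXP R(f_n)-R^*)}\le\sqrt{36/J+c(\log n)^2\rho_n}.
\]
The other two follow from the Cauchy--Schwarz inequality, (\ref{kl}) and
(\ref{oracle}). Together with (\ref{J}) this is (\ref{boundA}). If
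$K_n\ge n^h$, the last term of (\ref{boundA}) is at most
$ch^{-\gamma/2}\le c\sqrt{\rho_n}$. If $K\le2p$ throughout $\cP$, then
$h\le\sqrt n+1$, and (\ref{Kn}) implies $K_n\ge n^h$.

In the \emph{third step} we prove b). Let $Z=|1_{\{Y=1\}}-m(X)|$. By
(\ref{margin}),
\[
\EXP Z=2\,\EXP\{m(X)(1-m(X))\}\le4n^{-1/3}.
\]
Take $f=T_{\beta_n}(4\beta_n(\tilde m-1/2))$, which belongs to $\G(S_n)$
because $z=\sigma(z)-\sigma(-z)$. Since $\delta_n\le1/8$, we have
$Yf(X)=\beta_n$ whenever $Z\le1/8$. Markov's inequality gives
\[
R(f)\le e^{-\beta_n}+(\beta_n+1)\cdot32n^{-1/3}\le c\rho_n\log n.
\]
Finally, $\eta_n(X)\ne Y$ implies $\varphi(Yf_n(X))\ge\log2$. Thus
$\PROB\{\eta_n(X)\ne Y\}\le\EXP R(f_n)/\log2$, and b) follows from
(\ref{oracle}). \hfill$\Box$

\begin{remark}
\label{re3}
The last term of (\ref{boundA}) can also be dropped if
$\EXP\{1/(m(X)(1-m(X)))\}<\infty$. Indeed, in the second step
$m(1-m)\le\mu_f(1-\mu_f)+3/J\le7\mu_f(1-\mu_f)$. Hence (\ref{kl}), (\ref{J})
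and (\ref{Kn}) give $R(f)-R^*\le c/J^2\le c\rho_n+cn^{-\gamma}\le c\rho_n$.
\end{remark}

\appendix
\section{Supplementary material}

\subsection{Generalization error}
We use two classical facts. First, $M\ge L$ real polynomials of degree at most
$k\ge1$ in $L$ variables take at most $(8ekM/L)^L$ sign vectors in
$\{-1,0,1\}^M$ (Warren (1968); in this form Corollary 2.1 in Goldberg and
Jerrum (1995)). Second, every finite set $B\subseteq[-\beta,\beta]^n$ satisfies
\begin{equation}
\label{massart}
\EXP\max_{b\in B}\Bigg|\frac1n\sum_{i=1}^n\xi_ib_i\Bigg|
\le\beta\sqrt{\frac{2\log(2|B|)}{n}}
\end{equation}
(Massart's lemma, Lemma 26.8 in Shalev-Shwartz and Ben-David (2014)).

\begin{lemma}
\label{le1}
We have $\mathcal{R}_n\le c(\log n)^2\rho_n$.
\end{lemma}

\noindent
\textbf{Proof.}
Condition on $X_1,\dots,X_n$. A network has at most $n^2$ weights, so there are
at most $n^{2L_n}$ choices of $L_n$ positions for the nonzero ones. Fix such a
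choice. We evaluate the network at all $n$ points in $2N+2$ rounds of sign
tests. For each attention layer we test the differences
$\alpha_{i,j}-\alpha_{i,j'}$ in all heads. For each feedforward layer, and for
the output layer, we test the arguments of $\sigma$. In the last round we
compare the untruncated outputs with all multiples of $1/n$ in
$[-\beta_n,\beta_n]$.

A round consists of at most $n^3$ tests. The results of the earlier rounds
determine all earlier maximizers and the linear piece used by each earlier
$\sigma$. Given these results, the quantities to be tested are therefore fixed
polynomials in the $L_n$ weights. Their degrees are bounded in terms of $N$,
since the passage from $z_{r-1}$ to $z_r$ raises degree $k$ to at most $3k+5$.
So each round has at most $(cn^3)^{L_n}$ possible results, given the earlier
ones.

Consequently $\Theta$ is a union of at most $n^{cL_n}$ classes, on each of
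which every $f_\vt(X_i)$ varies by at most $1/n$. Apply (\ref{massart}) to one
representative of each class. With (\ref{sizes}) we obtain
\[
\mathcal{R}_n\le\frac1n+c\beta_n\sqrt{\frac{L_n\log n}{n}}
\le c(\log n)^2\rho_n.
\]
\hfill$\Box$

\subsection{Approximation error}

\begin{lemma}
\label{le2}
There is a constant $N_0$ such that for every sufficiently large $S$ some
circuit $\tilde m$ of size at most $S$, with gates of depth less than $N_0$ and
coefficients in $[-S,S]$, satisfies $\|\tilde m-m\|_\infty\le cS^{-\gamma}$.
\end{lemma}

\noindent
\textbf{Proof.}
Fix an integer $a\ge\max\{A,c_7\}+1$, let $t$ be large, and let
\[
\Lambda(z)=\sigma(z+1)-2\sigma(z)+\sigma(z-1)=\max\{1-|z|,0\}.
\]
For a $(p,C)$-smooth function $g:\R^K\to\R$ of the model put
$M=\lceil t^{1/K}\rceil$ and
\[
\tilde g(u)=\sum_{v\in(M^{-1}\Z)^K\cap[-a,a]^K}
P_v(u)\prod_{i=1}^K\Lambda\big(M(u_i-v_i)\big),
\]
where $P_v$ is the Taylor polynomial of $g$ of degree $q$ at $v$. On $[-a,a]^K$
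the products are nonnegative and sum to one. Where the product belonging to $v$
is nonzero, we have $\|u-v\|\le\sqrt K/M$ and hence $|P_v(u)-g(u)|\le cM^{-p}$.
Thus $|\tilde g-g|\le ct^{-\gamma}$ on $[-a,a]^K$.

The function $\tilde g$ is a linear combination, with coefficients bounded by
$c_7$, of at most $ct$ products of at most $K+q$ factors of the form $u_i-v_i$
or $\Lambda(M(u_i-v_i))$. Because $z=\sigma(z)-\sigma(-z)$, it is a circuit of
bounded depth whose size and coefficients are bounded by $ct$.

Replace every $g$ in the model by $\tilde g$. If
$\|\tilde f_i-f_i\|_\infty\le\delta\le1$ for the arguments $f_1,\dots,f_K$ of
$g$, then the $\tilde f_i$ take values in $[-a,a]$, and the Lipschitz
continuity of $g$ yields
\[
\|\tilde g(\tilde f_1,\dots,\tilde f_K)-g(f_1,\dots,f_K)\|_\infty
\le ct^{-\gamma}+c\delta.
\]
By induction on the level we obtain a circuit of bounded depth and error at
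most $ct^{-\gamma}$, whose size and coefficients are bounded by $c't$ for a
constant $c'$. Take $t=S/c'$. \hfill$\Box$

\begin{lemma}
\label{le3}
There are constants $c_1,c_2>0$ such that the following holds for
$\epsilon=n^{-c_1}$, all $1\le S\le h/2$ and all $f\in\G(S)$. With probability
at least $n^{-c_2(S+J_n)}$, every $\vt$ with $\|\vt-\vt_1^{(0)}\|\le\epsilon$
satisfies $\|f_\vt-f\|_\infty\le1/n$.
\end{lemma}

\noindent
\textbf{Proof.}
Let $f=T_{\beta_n}(\psi\circ\tilde m)$. In the \emph{first step} we construct
$\vt^*$ with $f_{\vt^*}=f$ on $[-A,A]^{d\cdot l}$. Assign coordinate $d+l+2$ to
the last gate of $\tilde m$. To each other gate and each input assign the first
coordinate of a block of its own among the blocks $2,\dots,h$. This is possible
since $S+d\cdot l\le h-1$. The assigned coordinates and the coordinates
$1,\dots,d+l+1$ are called \emph{active}. There are at most $cS$ of them.

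We compute the inputs in layer $1$ and the gates of depth $r-1$ in layer $r$.
Each result is added to its coordinate, which was zero before, \emph{in every
token}, and the residual connections preserve it afterwards. The first $d+l+1$
coordinates never change; in particular $z^{(d+1)}=1$. We describe queries,
keys and values as linear functions of a token $z$. All weights which are not
mentioned are zero.
\begin{itemize}
\item For the input $x_j^{(\nu)}$, the head of its block uses the value
$(z^{(d+1)},0,\dots,0)$, the query $(z^{(d+1)},z^{(d+1)},0,\dots,0)$ and the key
\[
\big(z^{(\nu)},\,2A(z^{(d+1+j)}-z^{(d+1)}),\,0,\dots,0\big).
\]
Then $\alpha_{i,j'}=x_{j'}^{(\nu)}-2A\cdot1_{\{j'\ne j\}}$, and the maximum
over $j'$ is $x_j^{(\nu)}$.
\item For a product $u\cdot u'$, the head of its block uses the same value, the
query $(u,0,\dots,0)$ and the key $(u',0,\dots,0)$, with $u$ and $u'$ read from
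their coordinates. All scores equal $u\cdot u'$.
\item For a sum, each summand $a\sigma(bu+b')$ is assigned a neuron of its own
in that layer, with index greater than $d+l+1$. It computes
$\sigma(bu+b'z^{(d+1)})$ and writes to the coordinate of the gate with weight
$a$.
\end{itemize}
The output layer is $\psi$. Then $f_{\vt^*}=f$, and all weights lie in
$[-n,n]$. Each row or column subject to random pruning contains at most
$2\le\tau$ nonzero weights, and none of the nonzero weights is among the
entries which are always removed.

In the \emph{second step} we perturb $\vt^*$. Call the following weights
\emph{relevant}:
\begin{itemize}
\item in every layer, the query and key matrices of the heads whose block
contains an active coordinate;
\item in every layer, the rows of the value matrices, of $W_{r,2}$ and of
$b_{r,2}$ which write to an active coordinate;
\item the rows of $W_{r,1}$ and $b_{r,1}$ of the assigned neurons, and all
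weights of the output layer.
\end{itemize}
Let $\epsilon\le1$. Suppose that the entries of $\vt$ are bounded in absolute
value by $c_4n^{c_5}+1$, and that the relevant ones are within $2\epsilon$ of
those of $\vt^*$. We claim that
\begin{equation}
\label{stable}
\|f_\vt-f\|_\infty\le n^c\epsilon
\end{equation}
with $c$ independent of $\epsilon$.

Run both networks on the same $x\in[-A,A]^{d\cdot l}$. The depth is constant
and all widths are at most $n$, so all numbers in both computations, active or
not, are bounded by $n^c$. Suppose that before some attention or feedforward
layer the active coordinates of all tokens differ by at most
$\Delta\ge\epsilon$. Let $w$ be a relevant row which is applied to a token $z$,
and let $w^*,z^*$ be their counterparts for $\vt^*$. Since $w^*$ vanishes
outside the active coordinates,
\begin{equation}
\label{row}
|\langle w,z\rangle-\langle w^*,z^*\rangle|
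\le|\langle w-w^*,z\rangle|+|\langle w^*,z-z^*\rangle|\le n^c\Delta.
\end{equation}

Consider the contribution (\ref{att}) to an active coordinate. By (\ref{row})
the scores in the two networks differ by at most $n^c\Delta$, and so do their
maxima. The two networks may select different tokens. But for $\vt^*$ the
corresponding component of the value is the same number, $0$ or $1$, for all
tokens. By (\ref{row}) the perturbed component is within $n^c\Delta$ of this
number, whichever token is selected. So after an attention layer the active
coordinates differ by at most $n^c\Delta$.

In a feedforward layer, (\ref{row}) shows that the outputs of the assigned
neurons differ by at most $n^c\Delta$. For $\vt^*$ the rows of $W_{r,2}$ vanish
outside the assigned neurons. Hence the splitting in (\ref{row}) applies to the
relevant rows of $W_{r,2}$ as well, and the active coordinates again differ by
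at most $n^c\Delta$. The output layer is handled in the same way, and
$T_{\beta_n}$ is $1$-Lipschitz. Starting with $\Delta=\epsilon$, we get
(\ref{stable}) after $2N+1$ steps. Now fix $c_1$ so large that
$\epsilon=n^{-c_1}$ makes the right-hand side of (\ref{stable}) at most $1/n$.

In the \emph{third step} we bound from below the probability that all relevant
weights of $\vt_1^{(0)}$ are within $\epsilon$ of those of $\vt^*$. By the
second step this suffices. We ask two things of the pruning. All nonzero
weights of $\vt^*$ shall survive. This concerns at most $cS$ rows and columns,
and has probability at least $D^{-2}$ for each of them. Furthermore, no column
of a matrix $W_{r,2}$ which belongs to an unassigned neuron shall keep an entry
in an active row. For each such column this has probability at least
$1-c\tau S/D\ge1/2$. These events are independent. Using $1-t\ge e^{-2t}$ on
$[0,1/2]$ and $d_{ff}\le D\le n$, we see that they all occur with probability
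at least
\[
D^{-2cS}\cdot\exp\big(-2c\tau SNd_{ff}/D\big)\ge n^{-c'S}
\]
for a constant $c'$.

After such a pruning at most $c(S+J_n)$ relevant weights survive: at most
$\tau$ in each of $cS$ rows of attention matrices and of the $W_{r,1}$, at most
$\tau S$ in the $W_{r,2}$, at most $cS$ biases, and $3J_n$ output weights. The
other relevant weights vanish in both $\vt_1^{(0)}$ and $\vt^*$. Each surviving
one falls within $\epsilon$ of its target with probability at least
$\epsilon/(2c_4n^{c_5})$, independently of the others. Multiplying these
probabilities proves the lemma. \hfill$\Box$

\subsection{On the number of networks}
\label{lower}
This subsection justifies Remark \ref{re2} and is not needed for Theorem
\ref{th1}. Let $\cP=\{(p,K)\}$ with $K=d\cdot l>2p$, let
$K_n=\lceil e^{2(\log n)^3\sqrt n}\rceil$, and keep the inner weights at their
initial values. Let $X$ be uniform on a regular grid $x_1,\dots,x_M$ in
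$[0,1]^K$, with $M$ of order $\sqrt n(\log n)^6$. Put $\delta=cM^{-p/K}$. For
every choice of signs $\xi_1,\dots,\xi_M$, a sum of disjoint smooth bumps gives
a function $m$ with $m(x_j)=\delta(1+\xi_j)$ which satisfies the assumptions of
Theorem \ref{th1} with constants independent of $n$ and of the signs.

Since $\varphi(z)=\varphi(-z)-z$ and $\min_z(\varphi(-z)-\delta z)=H(\delta)$,
every $f$ satisfies
\[
R(f)=\frac1M\sum_{j=1}^M\big(\varphi(-f(x_j))-m(x_j)f(x_j)\big)
\ge H(\delta)-\frac\delta M\sum_{j=1}^M\xi_jf(x_j).
\]
Now average over the signs. The average of $R^*$ is
$H(2\delta)/2\le H(\delta)-\delta\log2$, by concavity of $-(1-t)\log(1-t)$. The
estimate lies in the convex hull of $0$ and $K_n$ functions which do not depend
on the signs. By (\ref{massart}), for some choice of signs and large $n$,
\[
\EXP R(f_n)-R^*\ge\delta\Bigg(\log2-\beta_n\sqrt{\frac{2\log(2K_n)}{M}}\Bigg)
\ge c\,n^{-\frac{p}{2K}}(\log n)^{-\frac{6p}{K}}.
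\]
Because $K>2p$, this is of larger order than
$(\log n)^6\rho_n=(\log n)^6n^{-p/(2p+K)}$.

\end{document}
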